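\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\rank}{rank}

\title{Every Division-Free Arithmetic Circuit for \(3\times3\)\\
Matrix Multiplication Needs 45 Operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We prove that every division-free arithmetic circuit for the product of two
\(3\times3\) matrices has at least 45 gates, so the schoolbook algorithm is
optimal. The bound holds over every field and allows arbitrary constants,
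commutativity, and intermediate results of any degree. It remains true with
divisions, provided that no divisor vanishes on the zero input. For circuits
without divisions or additive constants, we also bound from below the extra
additions incurred for each multiplication saved; the rate is correct to
within a factor of four. Among such circuits, the schoolbook algorithm
minimizes the number of operations for \(4\times4\) matrices (112) and the
number of additions for \(n\times n\) matrices with \(3\le n\le7\). If the
circuit must also work for noncommuting entries, the schoolbook algorithm
minimizes the number of operations in every rectangular format whose smallest
dimension is 2, and the number of additions whenever that dimension is 2 or 3.

\medskip
\noindent\textbf{Keywords.}
Matrix multiplication; arithmetic circuits; lower bounds;
additive complexity; transposition principle; gate elimination.
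\end{abstract}

\section{Introduction}

The schoolbook algorithm multiplies two \(3\times3\) matrices with 27
multiplications and 18 additions. Following Strassen~\cite{strassen},
Laderman reduced the multiplications to 23 at the price of many more
additions~\cite{laderman}. That price has recently fallen through 60, 59, 58,
and 56~\cite{stapleton,martensson,perminov,sun} to the 55 additions of
Karunaratne and Idamekorala~\cite{ki}, a count also reached by
Sidebottom~\cite{sidebottom}. These circuits use 78 operations in all. We ask
whether any choice of products and any schedule can bring the total below the
schoolbook's 45.

The sharp or nearly sharp bounds known for small matrices fix the number of
products and the shape of the algorithm. Probert and Bshouty showed that
bilinear \(2\times2\) algorithms with seven products need 15
additions~\cite{probert,bshouty}. Tomar, Rousseau, and Rudich showed by
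computer that bilinear \(3\times3\) algorithms over \(\mathbb F_2\) or
\(\mathbb Z\) need 23 products, and that those with 23 products need at least
50 additions~\cite{tomar}. Other lower bounds on additions or circuit size
include Kirkpatrick's independence arguments~\cite{kirkpatrick}, Raz's
\(\Omega(n^2\log n)\) bound for bounded coefficients~\cite{raz}, and
Sergeev's asymptotic bounds for bilinear algorithms over
\(\mathbb F_2\)~\cite{sergeev}. We know of no earlier determination of the
total complexity of the \(3\times3\) product.

\begin{theorem}\label{thm:45}
Over any field, a straight-line program with operations \(+,-,\times,\div\)
and arbitrary constants that computes the product of two \(3\times3\)
matrices, and does not divide by zero on the zero input, has at least 45
operations. This holds even if operations with a constant operand are free.
\end{theorem}

To reach larger matrices we consider \emph{constant-free circuits}, which may
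multiply by scalars at no cost but may not divide or add a constant. They may
mix the two inputs and nest multiplications, so they include the three-stage
bilinear circuits of~\cite{ki}. A product is \emph{effective} if it reaches
some output, through additions alone, with a nonzero total coefficient. For
the product of an \(n_1\times n_2\) and an \(n_2\times n_3\) matrix, with all
\(n_i\ge2\), put
\[
R_0=n_1n_2n_3,
\qquad
h=\frac1{n_1-1}+\frac1{n_2-1}+\frac1{n_3-1},
\]
and write \(t_+=\max(t,0)\).

\begin{theorem}\label{thm:exchange}
Suppose that a constant-free circuit computes this product, either for
noncommuting entries, or for commuting entries with \(n_1=n_2=n_3\ge3\). If
it has \(a\) additions and \(R\) effective products, then
\[
a\ \ge\ R-n_1n_3+2h\,(R_0-R)_+ .
\]
\end{theorem}

\begin{corollary}\label{cor:optimal}
Among the circuits of Theorem~\ref{thm:exchange}, the schoolbook algorithm has
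\begin{enumerate}
\item[(i)] the fewest operations if \(h\ge1\);
\item[(ii)] the fewest additions, however many multiplications are allowed,
if \(h\ge1/2\);
\item[(iii)] the fewest instructions when a fused multiply--add counts as one
instruction, for \(n\times n\) matrices with \(3\le n\le5\).
\end{enumerate}
\end{corollary}

For noncommuting entries, part (i) covers every format with one dimension
equal to 2 or two dimensions equal to 3, and part (ii) covers every format
with one dimension equal to 2 or 3. The other dimensions may be arbitrarily
large. Table~\ref{tab:results} lists the square cases.

\begin{table}[htbp]
\centering
\begin{tabular}{@{}lcll@{}}
\toprule
Quantity counted & \(n\) & Exact minimum & Model\\
\midrule
\textbf{All operations} & \(3\) & \textbf{45} & as in Theorem~\ref{thm:45}\\
All operations & \(4\) & 112 & constant-free\\
Instructions, with fusion & \(3,4,5\) & 27, 64, 125 & constant-free\\
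Additions & \(3,\ldots,7\) & 18, 48, 100, 180, 294 & constant-free\\
\bottomrule
\end{tabular}
\caption{Exact costs of \(n\times n\) multiplication over any field, with
commutativity allowed.}
\label{tab:results}
\end{table}

Our starting point is the optimality proof in~\cite{ki}. For one fixed
decomposition, it bounds the three factor maps separately and reaches the
output side by transposition. Theorem~\ref{thm:exchange} carries out that
accounting for all decompositions at once, even when the three maps share
gates. We also borrow Strassen's expansion of a program to second
order~\cite{strassen-div}, the view of a bilinear algorithm as a linear
code~\cite{brockett}, and gate elimination~\cite{schnorr}, including its use
on circuits with cycles~\cite{find}. Lower bounds for linear circuits from
short dependencies in sparse graphs go back to Chashkin~\cite{chashkin} and
underlie~\cite{sergeev}.

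The models are defined in Section~\ref{sec:model}.
Section~\ref{sec:45} proves Theorem~\ref{thm:45}, and
Section~\ref{sec:exchange}, which is independent of it, proves
Theorem~\ref{thm:exchange} and Corollary~\ref{cor:optimal}.
Section~\ref{sec:audit} compares the bounds with explicit circuits.
Section~\ref{sec:ai} states how the work was produced.

The restrictions above are used in the proofs. We do not settle \(3\times3\)
programs that divide by a quantity vanishing at zero, or \(4\times4\)
circuits with additive constants. Nor do we narrow the range of 50 to 55
additions for integer bilinear algorithms of rank 23.

\section{Programs, circuits, and cost conventions}
\label{sec:model}

Let \(K\) be a field. The inputs are the entries of an \(n_1\times n_2\)
matrix \(A\) and an \(n_2\times n_3\) matrix \(B\). The schoolbook algorithm
computes \(AB\) with \(R_0\) multiplications and \(R_0-n_1n_3\) additions.

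A \emph{program} is a sequence of gates \(f\circ g\), where
\(\circ\in\{+,-,\times,\div\}\) and each operand is an input, a constant from
\(K\), or an earlier gate. The inputs are commuting indeterminates, and the
required outputs must occur among the gates as rational functions. We replace
gates with two constant operands by constants. A gate is \emph{binary} if both
operands are inputs or earlier gates. A program is \emph{regular} if it does
not divide by zero when all inputs are zero. Division-free programs are
regular, and so is any program that can be run on every input.

A \emph{constant-free circuit} has additions \(\lambda f+\mu g\), with
\(\lambda,\mu\in K\), and multiplications \(fg\). Its operands \(f,g\) and its
outputs are scalar multiples of inputs or earlier gates. It computes \(AB\)
\emph{for noncommuting entries} if its outputs are correct in the free
associative \(K\)-algebra on the inputs, and \emph{for commuting entries} if
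they are correct in the polynomial ring. A circuit of sums, differences, and
products of entries that is valid over every associative ring, as
in~\cite{ki}, is of the first kind. In Corollary~\ref{cor:optimal}(iii), an
instruction is either an addition or an expression
\(\lambda f_1f_2+\mu f_3\).

\section{From a straight-line program to a sparse system}
\label{sec:45}

We prove a statement about quadratic maps in general. Let
\(F=(F_1,\ldots,F_q)\) be nonzero quadratic forms in \(k\) variables, and put
\[
b(x,x')=F(x+x')-F(x)-F(x').
\]

\begin{proposition}\label{prop:quadratic}
Let \(N\in\{2,3\}\). Suppose that \(b(x,\cdot):K^k\to K^q\) has rank at least
\(N\) for every nonzero \(x\in K^k\). Then every regular program for \(F\) has
at least \(Nk-q\) binary gates.
\end{proposition}

In the \(3\times3\) schoolbook algorithm, each of the 18 inputs occurs three
times. We shall write an arbitrary program as a system of equations and show
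that, when \(N=3\), at least \(k\) of its unknowns occur three or more times.
Fix a regular program for \(F\) with \(G\) gates, of which \(L\) are binary.

\subsection{The second-order system}

Introduce one unknown for each input and each gate. It stands for the value
of that input or gate minus its value on the zero input. By regularity, this
deviation at a gate \(g\) is a power series, without constant term, in the
deviations of its operands. Let \(\varphi_g\) be that series truncated after
degree two. Write down the equations
\[
\varphi_g(z)-z_g=0\quad\text{for each gate }g,
\qquad
z_{g_i}=0\quad(1\le i\le q),
\]
where \(g_i\) is the gate computing \(F_i\). The \emph{scope} of a gate
equation consists of \(z_g\) and the unknowns of its operands, so it has two
or three elements. The scope of an output equation is \(\{z_{g_i}\}\).

Write the vector of left-hand sides as \(Hz+Q(z)\), with \(H\) a matrix and
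\(Q\) a vector of quadratic forms. Let \(\beta(z,z')=Q(z+z')-Q(z)-Q(z')\), and
define
\[
X=\ker H,\qquad Y=\{\lambda:\lambda^TH=0\},\qquad
\tau(z,z',\lambda)=\lambda^T\beta(z,z')
\]
for \(z,z'\in X\) and \(\lambda\in Y\). The \emph{rank} of \(z\in X\) is the
rank of the bilinear form \(\tau(z,\cdot,\cdot)\) on \(X\times Y\).

\begin{lemma}\label{lem:system}
The space \(X\) has dimension \(k\), and each of its nonzero elements has rank
at least \(N\). Projection onto the coordinates of the output equations is an
isomorphism \(Y\to K^q\).
\end{lemma}

\begin{proof}
Expand all deviations as power series in the inputs \(x\). Let \(\xi(x)\) be
the vector of their linear terms and \(\eta(x)\) the vector of their quadratic
terms. Comparing terms of degrees one and two gives
\begin{equation}\label{eq:jets}
H\xi(x)=0,\qquad H\eta(x)+Q(\xi(x))=(0,F(x)),
\end{equation}
where the zero block belongs to the gate equations.

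The gate rows of \(H\) are triangular in the gate unknowns. They are therefore
independent, and an element of \(X\) is determined by its input coordinates.
Hence \(\xi:K^k\to X\) is an isomorphism and \(\rank H=G\). Each output row is
thus a unique combination of gate rows, which proves the assertion about
\(Y\).

If \(\lambda\in Y\) projects to \(y\), then \eqref{eq:jets} gives
\(\lambda^TQ(\xi(x))=y^TF(x)\). So
\(\tau(\xi(x),\xi(x'),\lambda)=y^Tb(x,x')\), and the rank of \(\xi(x)\) is
that of \(b(x,\cdot)\).
\end{proof}

\subsection{Counting occurrences}

The \emph{degree} of an unknown is the number of scopes containing it. The
\emph{excess} \(E\) of the system is the sum of \(\deg-2\) over all unknowns.
There are \(k+G\) unknowns, and the scopes have total size at most
\(2G+L+q\). Thus
\begin{equation}\label{eq:excess}
E\le L+q-2k.
\end{equation}

We first remove unknowns of degree less than two. The column of \(H\) at such
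an unknown is nonzero. Otherwise its unit vector would lie in \(X\) and have
rank at most one, since at most one coordinate of \(\beta\) involves it. The
unknown therefore lies in the scope of exactly one equation \(e\), and has a
nonzero linear coefficient there. It follows that \(\lambda_e=0\) for all
\(\lambda\in Y\), so \(e\) is a gate equation by Lemma~\ref{lem:system}.

Delete this unknown and the equation \(e\). No other equation or scope
changes. Forgetting the deleted coordinates identifies the old spaces \(X,Y\)
with the new ones and preserves \(\tau\), so the conclusions of
Lemma~\ref{lem:system} still hold. The excess changes by two minus the size of
the scope of \(e\), so it does not increase. By repeating this step, we may
assume that \emph{every unknown has degree at least two}, with
\eqref{eq:excess} still valid.

\begin{lemma}\label{lem:degree3}
If \(N=3\), at least \(k\) unknowns have degree three or more.
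\end{lemma}

\begin{proof}
Otherwise, since \(\dim X=k\), some nonzero \(z\in X\) is supported on
unknowns of degree two. Choose one with minimal support \(S\). The columns of
\(H\) indexed by \(S\) are minimally dependent, so they have rank \(|S|-1\).

Let \(T\) be the set of equations whose scopes meet \(S\). Form a multigraph
on \(T\) in which each unknown of \(S\) is an edge joining its two equations.
This graph is connected, because restricting \(z\) to the edges of one
component again gives an element of \(X\). Therefore \(|T|\le|S|+1\).

The columns indexed by \(S\) vanish outside the rows \(T\). For
\(\lambda\in Y\), the restriction \(\lambda|_T\) consequently lies in the left
kernel of the submatrix \(H_{T,S}\), whose dimension is
\[
|T|-(|S|-1)\le2.
\]
For \(e\notin T\), the vector \(z\) vanishes on the scope of \(e\), so
\(\beta_e(z,\cdot)=0\). Hence \(\tau(z,\cdot,\lambda)\) depends only on
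\(\lambda|_T\), and \(z\) has rank at most two. This contradicts
Lemma~\ref{lem:system}.
\end{proof}

Since all degrees are at least two, \(E\ge0\). For \(N=3\),
Lemma~\ref{lem:degree3} gives \(E\ge k\). In both cases \eqref{eq:excess}
yields \(L\ge Nk-q\), proving Proposition~\ref{prop:quadratic}.

\subsection{Why 45 operations are necessary}

\begin{proof}[Proof of Theorem~\ref{thm:45}]
For \(F(A,B)=AB\) we have \(k=18\), \(q=9\), and
\[
b\bigl((A,B),(A',B')\bigr)=AB'+A'B.
\]
If \(A\ne0\), the map \(B'\mapsto AB'\) has rank \(3\rank A\ge3\). If
\(B\ne0\), the map \(A'\mapsto A'B\) has rank \(3\rank B\ge3\).
Proposition~\ref{prop:quadratic} gives \(L\ge3\cdot18-9=45\).
\end{proof}

The same calculation gives \(8n_2-4\) when \(n_1=n_3=2\), and \(18n_2-9\) when
\(n_1=n_3=3\). These are again the schoolbook counts. The proof uses only the
power series expansion of each gate. Over \(\mathbb R\) or \(\mathbb C\), it
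therefore also covers arbitrary operations of two arguments, with operations
of one argument free, provided that each is analytic at the values it receives
on the zero input.

\section{From saved products to extra additions}
\label{sec:exchange}

We remove the \(A\)-inputs and then the \(B\)-inputs from the linear part of a
circuit, and transpose what remains. Each stage is charged only for additions
that survived the earlier stages, so no gate is counted twice. Setting an
internal gate to zero can destroy the order of evaluation, and we therefore
work with linear relations in place of gates.

\subsection{Linear networks}

A \emph{network} on a finite-dimensional space \(Z\) consists of a finite
indexed family of linear forms spanning \(Z^*\), called \emph{wires}, and a
list of linear relations among them. Each listed relation has at most three
terms, and the list spans all relations among the wires. Thus \(Z\) is
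identified with the assignments to the wires that satisfy the list. The
\emph{size} is the number of listed relations with exactly three terms. A form
is \emph{available} if it is zero or a scalar multiple of a wire.

We use two operations, neither of which increases the size.
\begin{itemize}
\item \emph{Normalization.} Discard zero wires, keep one wire from each class
of proportional wires, rewrite the relations, and keep a basis from the
rewritten list. The available forms do not change. Every relation now has
three terms, and the size is the number of wires minus \(\dim Z\).
\item \emph{Restriction.} In a normalized network, let \(\delta(w)\) be the
number of listed relations containing the wire \(w\). Erase \(w\) from the
family and from those relations. The result is a network on \(\ker w\) whose
size is smaller by \(\delta(w)\). Available forms restrict to available forms.
\end{itemize}

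\subsection{Eliminating an input space}

In this subsection, fix a network of size \(a\) on \(Z\), and let
\(X\subseteq Z\) be the common zero set of some available forms; \(X=Z\) is
allowed. We say that \(X\) \emph{can be eliminated with gain} \(d\) if some
linear complement of \(X\) in \(Z\) carries a network of size at most
\(a-d_+\) in which the restrictions of all available forms are available.

Fix also a list \(t_1,\ldots,t_R\) of available forms, called \emph{taps},
with repetitions allowed. For a subspace \(S\subseteq X\), its \emph{weight}
\(\wt(S)\) is the number of taps not identically zero on \(S\). Lines and
planes are subspaces of dimensions one and two.

\begin{lemma}\label{lem:eliminate}
Let \(N\ge3\) be an integer. Suppose that every line in \(X\) has weight at
least \(N\). If \(N\) is even, suppose also that every plane in \(X\) has
weight greater than \(3N/2\). Then \(X\) can be eliminated with gain
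\[
\frac{2}{N-1}\bigl(N\dim X-\wt(X)\bigr).
\]
\end{lemma}

\begin{proof}
Put \(\kappa=2/(N-1)\), so that \(\kappa N=2+\kappa\le3\). We use induction on
\(\dim X\), the case \(X=0\) being trivial. Normalize the network. Call a wire
\emph{active} if it is not identically zero on \(X\). For an active wire
\(w\), let \(r(w)\) count the taps whose restrictions to \(X\) are nonzero
multiples of \(w|_X\). Restriction to \(\ker w\) lowers the size by
\(\delta(w)\), the dimension of \(X\) by one, and its weight by \(r(w)\). It
preserves the hypotheses, and a complement of \(X\cap\ker w\) in \(\ker w\) is
a complement of \(X\) in \(Z\). It therefore suffices to find an active wire
with
\[
\delta(w)+\kappa r(w)\ge\kappa N.
\]

Suppose there is none. Then each active wire is of one of three types:
\[
\delta=0,\ r<N;\qquad
\delta=1,\ r\le\lfloor N/2\rfloor;\qquad
\delta=2,\ r=0.
\]
The nonzero forms defining \(X\) are multiples of inactive wires. Hence \(X\)
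consists of exactly those solutions of the relations in which all inactive
wires are zero. The first type cannot occur: assigning one to such a wire and
zero to all others would span a line in \(X\) of weight less than \(N\).

Form a multigraph whose vertices are the relations containing an active wire.
An active wire with \(\delta=2\) is an edge, and one with \(\delta=1\) is a
\emph{leg} attached to its relation. Choose a connected component, and let
\(X_0\) consist of the elements of \(X\) supported on its edges and legs.
Setting all other wires to zero projects \(X\) onto \(X_0\), so \(X_0\ne0\).
Edges have \(r=0\). Thus a subspace of \(X_0\) on which all but \(j\) legs
vanish has weight at most \(j\lfloor N/2\rfloor\). In particular, each nonzero
element of \(X_0\) is nonzero on at least two legs.

If the component has exactly two legs, each is injective on \(X_0\), so
\(X_0\) is a line. All wires of the component are then proportional on \(X\).
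Either leg has \(r\ge\wt(X_0)\ge N\), a contradiction.

If the component has \(v\) vertices and at least three legs, keep a spanning
tree and three legs, and set all other wires to zero. This leaves \(v\)
equations in \(v+2\) unknowns. So \(X_0\) contains a plane of weight at most
\(3\lfloor N/2\rfloor\). Setting one of the three legs to zero gives a line of
weight at most \(2\lfloor N/2\rfloor\). The plane contradicts the hypothesis
when \(N\) is even, and the line contradicts it when \(N\) is odd.
\end{proof}

For the taps that arise in matrix multiplication, the conclusion extends to
\(N=2\).

\begin{lemma}\label{lem:matrix}
Let \(N\ge2\), and let \(M\) be an injective linear map from \(X\) to a space
of matrices. Suppose that there are matrices \(P_j\) of rank at most one with
\[
M(x)\otimes I_N=\sum_{j=1}^R t_j(x)P_j\qquad(x\in X).
\]
Then lines in \(X\) have weight at least \(N\), planes have weight at least
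\(2N\), and \(X\) can be eliminated with gain \(2(N\dim X-R)/(N-1)\).
\end{lemma}

\begin{proof}
For \(x\ne0\) the left side has rank at least \(N\), which bounds the weight
of a line. Two independent matrices have a joint column space or a joint row
space of dimension at least two. After tensoring with \(I_N\), that dimension
is at least \(2N\), which bounds the weight of a plane. For \(N\ge3\), apply
Lemma~\ref{lem:eliminate}.

Let \(N=2\) and \(k=\dim X\). Since planes have weight at least four, distinct
lines of weight two use disjoint pairs of taps. Choose generators
\(x_1,\ldots,x_g\) of all these lines; they are linearly independent. The
matrix \(M(x_i)\otimes I_2\) is a sum of two matrices of rank at most one.
Hence \(M(x_i)\) has rank one, and both summands have their column and row
spaces inside those of \(M(x_i)\otimes I_2\). In particular, one summand is
\(M(x_i)\otimes D_i\) for a \(2\times2\) matrix \(D_i\) of rank one.

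The \(M(x_i)\) are independent, and no \(D_i\) is a multiple of \(I_2\). The
\(g\) matrices \(M(x_i)\otimes D_i\) are therefore independent modulo
\(M(X)\otimes I_2\). They and \(M(X)\otimes I_2\) all lie in the span of the
\(P_j\), so \(g+k\le R\).

Now repeat one tap from each of the \(g\) pairs. This does not change the
network. Every line has weight at least three for the new list, which has at
most \(2R-k\) taps. Lemma~\ref{lem:eliminate} with \(N=3\) gives gain at least
\(3k-(2R-k)=2(2k-R)\).
\end{proof}

\subsection{Transposing the output network}

We need the transposition principle~\cite{burgisser} for networks. The
following proof is an instance of Forney's duality for codes on
graphs~\cite{forney}.

\begin{lemma}\label{lem:transpose}
Let \(p_1,\ldots,p_R\) be the coordinates on \(K^R\), and let
\((c_1,\ldots,c_q)=\sum_jp_jW_j\), where all vectors \(W_j\in K^q\) and all
forms \(c_i\) are nonzero. If the \(p_j\) and \(c_i\) are available in a
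network of size \(a\) on \(K^R\), then the forms
\(y\mapsto\langle y,W_j\rangle\) are available in a network of size at most
\(a-R+q\) on \(K^q\).
\end{lemma}

\begin{proof}
Normalize the network. Call the \(R+q\) forms \(p_j,c_i\) terminals, and
attach each to the wire of which it is a multiple. While some wire has no
terminal and lies in just one relation, delete that wire and that relation.
After decreasing \(a\) accordingly, there are \(a\) independent relations and
\(a+R\) wires.

Each wire now has at least two incidences, counting both terminals and
relations. A wire without terminals is a combination of the \(p_j\), so it
lies in a relation, and hence in two. A wire with one terminal also lies in a
relation, since each terminal is a combination of the other terminals.

Take unknowns \(y\in K^q\), \(t\in K^R\), and one unknown \(\lambda_e\) for
each relation \(e\). Require that
\[
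\sum_i y_ic_i-\sum_j t_jp_j=\sum_e\lambda_e\,e
\]
as formal combinations of wires. For each \(y\) there is exactly one solution,
and it has \(t_j=\langle y,W_j\rangle\). Comparing the coefficients of each
wire gives \(a+R\) equations with \(3a+R+q\) terms in all, and at least two
terms each. Introducing partial sums splits an equation with \(\ell\ge3\)
terms into \(\ell-2\) equations with three terms. Regard the unknowns and
partial sums as forms in \(y\). They are the wires of a network of size
\((3a+R+q)-2(a+R)=a-R+q\).
\end{proof}

\subsection{The linear part of a circuit}

Take a circuit as in Theorem~\ref{thm:exchange}, and write \(x=(A,B)\).
Replace the value of its \(j\)th multiplication by a new variable \(p_j\).
Every gate becomes a linear form in \((x,p)\). Let \(u_j,v_j\) be the forms at
the left and right operands of that multiplication, and write the output as
\(\ell(x)+\sum_jp_jW_j\). The effective products are those with \(W_j\ne0\).
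Number them \(1,\ldots,R\), and set the other \(p_j\) to zero.

The variables and the addition gates now form a network of size at most \(a\)
on the space \(Z\) of all \((x,p_1,\ldots,p_R)\). The forms \(u_j,v_j\) and the
outputs are available. Let \(Z_0=\{p=0\}\), and write \(u_j(x),v_j(x)\) for
the restrictions to \(Z_0\).

In the original circuit no gate has a constant term. The \(j\)th product thus
has no terms of degree less than two, and its part of degree two is
\(u_j(x)v_j(x)\). Consequently \(\ell=0\) and
\(AB=\sum_ju_j(x)v_j(x)W_j\). Put \(x'=(A',B')\). For noncommuting entries,
comparing coefficients gives
\begin{equation}\label{eq:nc}
AB'=\sum_{j=1}^R u_j(x)v_j(x')W_j .
\end{equation}
For commuting entries, polarization gives
\begin{equation}\label{eq:comm}
AB'+A'B=\sum_{j=1}^R\bigl(u_j(x)v_j(x')+v_j(x)u_j(x')\bigr)W_j .
\end{equation}
Set \(s=(R_0-R)_+\) and \(\kappa_i=2/(n_i-1)\).

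\subsection{Adding the three gains}
\label{sec:gains}

\begin{proof}[Proof of Theorem~\ref{thm:exchange} for noncommuting entries]
First take \(X=\{B=0,\ p=0\}\), with taps \(u_j\). The map \(B'\mapsto AB'\)
has matrix \(A\otimes I_{n_3}\). By \eqref{eq:nc}, Lemma~\ref{lem:matrix}
applies with \(N=n_3\) and \(\dim X=n_1n_2\). We eliminate \(X\) with gain
\(\kappa_3s\), obtaining a network on a complement \(Z'\). The forms \((B,p)\)
are coordinates on \(Z'\).

Next take \(X'=Z'\cap Z_0\), with taps \(v_j\). The map \((A',B')\mapsto B'\)
is an isomorphism from \(X'\) onto the \(n_2\times n_3\) matrices. Although
\(A'\) need not vanish on \(X'\), it does not appear on the left of
\eqref{eq:nc}. The map \(A\mapsto AB'\) has matrix \((B')^T\otimes I_{n_1}\),
so Lemma~\ref{lem:matrix} applies with \(N=n_1\). We eliminate \(X'\) with
gain \(\kappa_1s\).

The remaining space has coordinates \(p\), and the outputs on it are still
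\(\sum_jp_jW_j\). Lemma~\ref{lem:transpose} gives a network on the space of
\(n_1\times n_3\) matrices \(y\), of size at most
\begin{equation}\label{eq:remaining}
a-(\kappa_1+\kappa_3)s-R+n_1n_3,
\end{equation}
in which the forms \(t_j(y)=\langle y,W_j\rangle\) are available. The bilinear
form
\[
\langle y,AB\rangle=\sum_j t_j(y)\,u_j(A,0)\,v_j(0,B)
\]
has matrix \(y\otimes I_{n_2}\). By Lemma~\ref{lem:matrix}, the whole space
can be eliminated with gain \(\kappa_2s\). Sizes are nonnegative, so
\eqref{eq:remaining} is at least \(\kappa_2s\). Since
\(\kappa_1+\kappa_2+\kappa_3=2h\), the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exchange} for commuting entries]
Here all \(n_i\) equal \(n\ge3\), and all \(\kappa_i\) equal
\(\kappa=2/(n-1)\). By extending the field, we may assume that \(K\) is
infinite.

We eliminate both inputs together. Take \(X=Z_0\), with all \(2R\) forms
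\(u_j,v_j\) as taps. By \eqref{eq:comm}, the map \(x'\mapsto AB'+A'B\) is a
combination of fixed maps of rank at most one, whose coefficients are the
values of the taps at \(x\). Its rank is at least \(n\) for \(x\ne0\), so
lines have weight at least \(n\).

Planes have weight at least \(2n\). If \(x\mapsto A\) is injective on the
plane, set \(A'=0\) and argue as in the first paragraph of the proof of
Lemma~\ref{lem:matrix}. The case where \(x\mapsto B\) is injective is
symmetric. Otherwise the plane is spanned by some \((A,0)\) and \((0,B)\). The
common kernel of its maps is then \(\{AB'=0,\ A'B=0\}\), which has codimension
at least \(2n\), and this codimension is at most the weight.

Since \(\dim Z_0=2n^2\), Lemma~\ref{lem:eliminate} eliminates \(Z_0\) with
gain \(2\kappa s\). Transposition again gives a network of size at most
\eqref{eq:remaining}, with taps \(t_j(y)=\langle y,W_j\rangle\). It remains to
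check the hypotheses of Lemma~\ref{lem:eliminate} for these taps. On
\(Z_0\times Z_0\), the form
\[
\Phi_y=\langle y,AB'+A'B\rangle
=\sum_jt_j(y)\,(u_j\otimes v_j+v_j\otimes u_j)
\]
has rank \(2n\rank y\). Each summand has rank at most two, so lines have
weight at least \(n\).

For a plane \(S\) of matrices \(y\), let \(\rho\ge3\) be the sum of the
dimensions of their joint column space and their joint row space. The common
radical of the \(\Phi_y\), for \(y\in S\), has codimension \(n\rho\). It
contains the common kernel of the \(2\wt(S)\) forms \(u_j,v_j\) with
\(t_j|_S\ne0\). If \(\wt(S)\le3n/2\), it follows that \(\rho=3\) and that these
are \(3n\) independent forms. Choose \(y\in S\) at which none of these \(t_j\)
vanishes. Then \(\Phi_y\) has rank \(3n\), which is not a multiple of \(2n\).
Hence \(\wt(S)>3n/2\). Lemma~\ref{lem:eliminate} now shows that
\eqref{eq:remaining} is at least \(\kappa s\), as required.
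\end{proof}

\subsection{Why the schoolbook counts are optimal}

\begin{proof}[Proof of Corollary~\ref{cor:optimal}]
Let \(m\ge R\) be the number of multiplications. If \(h\ge1\),
Theorem~\ref{thm:exchange} gives
\[
a+m\ge2R-n_1n_3+2s\ge2R_0-n_1n_3.
\]
If \(h\ge1/2\), it gives \(a\ge R-n_1n_3+s\ge R_0-n_1n_3\). This proves (i)
and (ii). For square matrices \(h=3/(n-1)\), so the two conditions read
\(n\le4\) and \(n\le7\).

For (iii), we may let the entries commute. Suppose that there are \(a_0\)
additions and \(m\) other instructions, and split each of the latter into a
multiplication and an addition. On \(Z_0\), the addition inside
\(\lambda f_1f_2+\mu f_3\) has the value \(\mu f_3\), so its relation has at
most two terms. Thus \(Z_0\) carries a network of size at most \(a_0\) in
which all \(u_j,v_j\) are available. As shown in Section~\ref{sec:gains},
these taps give gain \(4s/(n-1)\), which is at least \(s\) for \(n\le5\).
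Therefore \(a_0+m\ge s+R\ge n^3\). The schoolbook algorithm uses \(n^3\)
instructions.
\end{proof}

\section{Comparison with explicit circuits}
\label{sec:audit}

Suppose that all \(n_i\) are even, and put \(h_0=1/n_1+1/n_2+1/n_3\).
Winograd's form of Strassen's algorithm (see~\cite{probert}) uses seven block
products, four block additions on each input, and seven at the output. Apply
it once, and compute the block products by the schoolbook algorithm. The
resulting circuit has \(R=7R_0/8\) and
\[
a=R+n_1n_2+n_2n_3=R-n_1n_3+8h_0\,(R_0-R).
\]
Since \(h_0<h\), the coefficient \(2h\) in Theorem~\ref{thm:exchange} cannot
be multiplied by four in any even format. This circuit has fewer operations
than the schoolbook algorithm exactly when \(h_0<1/4\). For square matrices
that first happens at \(n=14\). Together with Section~\ref{sec:45} and
Corollary~\ref{cor:optimal}, this shows that the least \(n\) at which a
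constant-free circuit beats the schoolbook total lies between 5 and 14.

\begin{table}[htbp]
\centering
\small
\begin{tabular}{@{}lrrrrrr@{}}
\toprule
Circuit & \(n\) & \(R\) & Additions & Lower bound & Total & Schoolbook total\\
\midrule
Strassen--Winograd & 2 & 7 & 15 & 9 & 22 & 12\\
Schoolbook & 3 & 27 & 18 & 18 & 45 & 45\\
Karunaratne--Idamekorala & 3 & 23 & 55 & 26 & 78 & 45\\
One Strassen--Winograd step & 4 & 56 & 88 & 56 & 144 & 112\\
One Strassen--Winograd step & 14 & 2401 & 2793 & 2364 & 5194 & 5292\\
\bottomrule
\end{tabular}
\caption{Known circuits and the bound on additions from
Theorem~\ref{thm:exchange}, rounded up.}
\label{tab:comparison}
\end{table}

As Table~\ref{tab:comparison} shows, the bound at one fixed rank can be well
below the best construction. At rank 23 it is also weaker than the bound of 50
for integer bilinear algorithms in~\cite{tomar}. The exact values in
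Corollary~\ref{cor:optimal} follow because Theorem~\ref{thm:exchange} holds at
every rank, including ranks at which no algorithm is known.

\section{Statement on AI involvement}
\label{sec:ai}

An AI system found the proofs and wrote this manuscript, in response to a
request to build on~\cite{ki}. No step depends on a computer calculation or on
a published bound for tensor rank. The arguments have not been formally
verified or refereed.

\end{document}
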